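# The Cost of a Large Penalty Constant in the BFGS Multiplier Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the quasi-Newton steps taken by the Hestenes-Powell multiplier method when its subproblems are treated by the BFGS method. The matrix is carried from one subproblem to the next, and the penalty constant $c$ is squared after stages of $N$ multiplier updates, where $N\to\infty$ and $N\le\sqrt c$. The problem functions have locally Lipschitz second derivatives on $R^n$.

Suppose that the iterates converge to a pair satisfying strict complementarity and second order sufficiency. We prove that every sufficiently late stage takes at most $N+150\,n\log c$ BFGS steps, although each of its multiplier updates reduces the error by a factor $O(1/c)$. For suitable stage lengths, the error after $k$ steps is at most $\exp(-10^{-4}k^2/n)$ for all large $k$. No constraint qualification is needed, and the initial matrix is any positive definite matrix.

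On convex programs having a multiplier and a nonempty bounded solution set, the iterates approach the solution set from every starting point. If the objective is strongly convex and Slater's condition holds, a rule for discarding constraints gives the above rate from every starting point, without strict complementarity. By contrast, the method that takes exactly one BFGS step per multiplier update can cycle on a strongly convex problem, for every fixed $c\ge1$.

**1. Introduction.** Our subject is the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)=0\ \ (i\in\mathcal E),\qquad g_i(x)\le0\ \ (i\in\mathcal I),\tag{1.1}$$

with $f:R^n\to R$ and $g:R^n\to R^m$. Let $K=\{\lambda\in R^m:\lambda_i\ge0\text{ for }i\in\mathcal I\}$ and let $[\,\cdot\,]_+$ denote projection onto $K$. The Lagrangian and the augmented Lagrangian are

$$l(x,\lambda)=f(x)+\lambda^tg(x),\qquad L(x,\lambda,c)=f(x)+\frac1{2c}\Big(\big|[\lambda+cg(x)]_+\big|^2-|\lambda|^2\Big).$$

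We study the following form of the multiplier method of Hestenes [15], Powell [21] and Rockafellar [24], which we call the BFGS Multiplier Method (BMM). Its data are $x\in R^n$, $\lambda\in K$, a symmetric positive definite matrix $B$, a constant $c_1>1$ and positive integers $N_1,N_2,\dots$.

For $p=1,2,\dots$, put $c=c_p$ and perform (1.2)-(1.6) $N_p$ times. Set

$$\mathrm{tol}=c^{-2}\min\{1,|\nabla_xL(x,\lambda,c)|\}.\tag{1.2}$$

While $|\nabla_xL(x,\lambda,c)|>\mathrm{tol}$ Do

$$s=-\alpha B^{-1}\nabla_xL(x,\lambda,c),\tag{1.3}$$

$$y=\nabla_xL(x+s,\lambda,c)-\nabla_xL(x,\lambda,c),\tag{1.4}$$

$$x\leftarrow x+s,\qquad B\leftarrow B-\frac{Bss^tB}{s^tBs}+\frac{yy^t}{y^ts}.\tag{1.5}$$

On leaving this loop, set

$$\lambda\leftarrow[\lambda+cg(x)]_+.\tag{1.6}$$

After the $N_p$ repetitions, put $c_{p+1}=c_p^2$.

We call (1.3)-(1.5) a *step*, (1.2)-(1.6) a *cycle*, and the $N_p$ cycles which use $c_p$ a *stage*. With $\phi=L(\cdot,\lambda,c)$, the step length $\alpha>0$ satisfies the Wolfe conditions

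$$\phi(x+s)\le\phi(x)+\beta_1\nabla\phi(x)^ts,\qquad\nabla\phi(x+s)^ts\ge\beta_2\nabla\phi(x)^ts,\tag{1.7}$$

where $0<\beta_1\le\frac14$ and $\frac12\le\beta_2<1$. We take $\alpha=1$ whenever it satisfies (1.7). The stage lengths always obey

$$N_p\to\infty,\qquad N_p\le\sqrt{c_p}\ \text{ for all large }p.\tag{1.8}$$

The matrix $B$ is never reset or corrected, even when $c$ changes. The method solves no quadratic program and no linear system involving $\nabla g$. Apart from function and gradient evaluations, a step costs $O(n^2)$ operations.

If every cycle consists of exactly one step, we have Tapia's [27] Diagonalized Multiplier Method (DMM) with the Hestenes-Powell update. Fontecilla, Steihaug and Tapia [12], extending Glad [13], proved its local linear convergence for large fixed $c$. They assumed independent constraint gradients, second order sufficiency and a good initial matrix. For superlinear convergence they turned to the Newton multiplier update, which makes the DMM equivalent to the successive quadratic programming (SQP) method analyzed by Han [14] and by Boggs, Tolle and Wang [3].

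Behind this choice lies an old difficulty. The update (1.6) reduces the error by a factor $O(1/c)$, so a fast rate needs a large $c$. But a large $c$ makes the subproblem ill conditioned, calls for a more accurate solution of it, and spoils the matrix already built. The expected cost in quasi-Newton steps is the reason given in [12] for the decline of the multiplier method. Our purpose is to bound that cost.

We first recall what is known. Rockafellar [24] and Bertsekas [2] obtained superlinear convergence as $c\to\infty$, and Fernández and Solodov [10] obtained it under second order sufficiency alone. These theorems count multiplier updates and leave the work inside the subproblems unspecified. Byrd [5] showed that two Newton steps per update preserve quadratic convergence. Conn, Gould and Toint [7] showed that one inner iteration eventually suffices in their algorithm if the Hessian approximations are assumed sufficiently accurate. The practice of carrying a quasi-Newton matrix between subproblems goes back at least to Fletcher [11].

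For unconstrained problems, Powell [22] proved global convergence of the BFGS method on convex functions. Rodomanov and Nesterov [25] and Jin, Jiang and Mokhtari [16] gave explicit error bounds of the type $(C/k)^{k/2}$. Exponents quadratic in $k$ are known for greedy variants which use second derivatives [26]. With constraints, Armand, Gilbert and Jan-Jégou [1] proved superlinear convergence of a BFGS interior point method for each fixed barrier parameter. Fernández [9] proved local superlinear convergence of a quasi-Newton stabilized SQP method without a constraint qualification. Jin and Yu [17] gave global non-asymptotic rates for linear equality constraints. None of these results covers a plain BFGS matrix following a Hessian that grows without bound.

Our main result, Theorem 5.2, covers this situation. Assume that the second derivatives are locally Lipschitz and that the BMM converges to a pair satisfying strict complementarity and second order sufficiency. Then every sufficiently late stage takes at most

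$$N_p+150\,n\log c_p\tag{1.9}$$

steps. Thus a penalty constant is paid for once, at a price logarithmic in its size, and otherwise each multiplier update costs at most one step. This is why we raise $c$ seldom and by large factors. Balancing the two terms of (1.9) gives an error of at most $\exp(-10^{-4}k^2/n)$ after $k$ steps, for all large $k$. Equivalently, a sufficiently small error $\epsilon$ is reached within about $100\sqrt{n\log(1/\epsilon)}$ steps.

These bounds are asymptotic. Their constants are absolute, but the stage at which they begin depends on the problem and the starting data. They give r-superlinear convergence in the steps and q-superlinear convergence in the cycles. We do not prove that they are sharp, and we claim no priority for the unconstrained case $m=0$.

Section 2 contains the assumptions and some lemmas. Section 3 proves global convergence for convex programs with a multiplier and a nonempty bounded solution set, and shows that the DMM with fixed $c$ lacks this property. Section 4 proves the counting theorem for the BFGS update on which (1.9) rests. Section 5 establishes (1.9) and the rate. It ends by removing the assumptions of convergence and strict complementarity for strongly convex programs satisfying Slater's condition, using a rule for discarding constraints.

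**2. Preliminaries.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\preceq$ for the semidefinite order. Logarithms are natural. The letter $C$ denotes a constant which may depend on the problem and the run, but not on the stage, cycle or step.

The iterate after $k$ steps, counted over all cycles, is $x_k$. Cycle $j$, counted over all stages, uses the multiplier $\lambda_j$, starts at $z_j$ and ends at $z_{j+1}$. We always assume

**A1.** The functions $f$ and $g$ have locally Lipschitz second derivatives on $R^n$.

The global theory uses

**A2.** The functions $f$ and $g_i$ $(i\in\mathcal I)$ are convex and the $g_i$ $(i\in\mathcal E)$ are affine. The solution set of (1.1) is nonempty and bounded. There is a *multiplier*, that is, a vector $\lambda_*\in K$ with $l(x,\lambda_*)\ge f_*$ for all $x$, where $f_*$ is the optimal value.

The step count does not use A2. It uses instead

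**A3.** Every cycle is well defined and terminates, $x_k\to x_*$ and $\lambda_j\to\lambda_*$. If only finitely many steps are taken, $x_*$ is the last iterate.

**A4.** If $i\in\mathcal I$ and $g_i(x_*)=0$, then $(\lambda_*)_i>0$.

**A5.** The matrix $A_*=\nabla_x^2l(x_*,\lambda_*)$ is positive definite on the subspace orthogonal to the gradients of the constraints active at $x_*$.

The active gradients may be linearly dependent.

LEMMA 2.1. *We have $\nabla_xL(x,\lambda,c)=\nabla_xl(x,[\lambda+cg(x)]_+)$ and*

$$L(x,\lambda,c)=\min\Big\{f(x)+\lambda^tu+\frac c2|u|^2:\ u_i=g_i(x)\ (i\in\mathcal E),\ u_i\ge g_i(x)\ (i\in\mathcal I)\Big\}.\tag{2.1}$$

*The minimum is attained at $u=([\lambda+cg(x)]_+-\lambda)/c$. In particular, $L$ is nondecreasing in $c$.*

*Proof.* Differentiate the definition of $L$, and minimize in (2.1) one component at a time. $\square$

We denote the updated matrix in (1.5) by $B_+$ and recall that

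$$\operatorname{tr}B_+=\operatorname{tr}B-\frac{|Bs|^2}{s^tBs}+\frac{|y|^2}{y^ts},\qquad\det B_+=\det B\,\frac{y^ts}{s^tBs}.\tag{2.2}$$

The next lemma is Powell's theorem [22]. We repeat his argument because $L$ need not be twice differentiable.

LEMMA 2.2. *Let $\phi:R^n\to R$ be convex, with bounded level sets and a locally Lipschitz gradient. For any $\epsilon>0$, the BFGS method with (1.7) reaches a point with $|\nabla\phi|\le\epsilon$, from any starting point and any symmetric positive definite $B_0$.*

*Proof.* The iterates remain in a compact convex level set. Let $M$ bound $2|\nabla\phi|$ on this set and be a Lipschitz constant for $\nabla\phi$ within distance one of it. The function $\chi(z)=\phi(z)-\nabla\phi(x)^tz$ is minimized at $x$. Hence

$$y^ts\ge\chi(x+s)-\chi(x)\ge\chi(x+s)-\chi(x+s-y/M)\ge|y|^2/(2M).$$

Suppose that $|\nabla\phi(x_k)|>\epsilon$ for all $k$, and put $b_k=\nabla\phi(x_k)^tB_k^{-1}\nabla\phi(x_k)$. The trace formula gives

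$$\operatorname{tr}B_k+\sum_{i<k}\epsilon^2/b_i\le Ck.$$

Therefore $\det B_k\le(Ck)^n$ and $\prod_{i<k}b_i\ge(\epsilon^2/C)^k$. The determinant formula and (1.7) give $\det B_{i+1}\ge(1-\beta_2)\det B_i/\alpha_i$. So the geometric mean of $\alpha_0b_0,\dots,\alpha_{k-1}b_{k-1}$ is bounded away from zero. This is impossible, since the first condition in (1.7) gives $\sum\alpha_ib_i<\infty$. $\square$

The last two lemmas concern one update in variables where the Hessian is nearly the identity. Let $B$ be symmetric positive definite, let $s\ne0$, and suppose that

$$|y-s|\le\eta|s|,\qquad\eta\le1/10.\tag{2.3}$$

Define

$$v=s/|s|,\qquad P=I-vv^t,\qquad q=v^tBv,\qquad\rho=|v-Bv|.\tag{2.4}$$

Thus $\rho$ is the error of $B$ along the step. We also use $h(B)=\max\{1,|B^{-1}|\}$ and the function of Byrd and Nocedal [6],

$$\psi(B)=\operatorname{tr}B-\log\det B-n\ge0.$$

LEMMA 2.3. *Assume (2.3) and put $\omega=|PBv|^2/q+q-1-\log q$. Then*

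$$\psi(B_+)\le\psi(B)-\omega+5\eta,\qquad\omega\ge\frac{\rho^2}{2(1+\rho)},\qquad\omega\ge|\log q|-1.$$

*Proof.* Scale the pair so that $|s|=1$. By (2.2),

$$\ps(B_+)-\psi(B)+\omega=\frac{|y|^2}{y^ts}-1-\log(y^ts)\le\frac{(1+\eta)^2}{1-\eta}-1-\log(1-\eta)\le5\eta.$$

The second inequality follows from $\rho^2=|PBv|^2+(q-1)^2$, from $q\le1+\rho$, and from $q-1-\log q\ge(q-1)^2/(2\max\{1,q\})$. The third follows from $q-\log q\ge|\log q|$. $\square$

The following projection form of the update is familiar from Broyden, Dennis and Moré [4].

LEMMA 2.4. *Under (2.3),*

$$|B_+^{-1}-I-P(B^{-1}-I)P|\le4\eta\,h(B),\qquad h(B_+)\le(1+4\eta)h(B).$$

*Proof.* With $|s|=1$ we have $B_+^{-1}=QB^{-1}Q^t+ss^t/y^ts$, where $Q=I-sy^t/y^ts$. Since $Q-P=-s(Py)^t/y^ts$, both $|Q-P|$ and $|1/y^ts-1|$ are at most $\eta/(1-\eta)$. Hence $B_+^{-1}$ lies within $4\eta h(B)$ of

$$PB^{-1}P+ss^t=I+P(B^{-1}-I)P.$$

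The last matrix has norm at most $h(B)$. $\square$

**3. Global convergence.** We first show that the BMM needs no good starting data on a convex program. The proof joins Lemma 2.2 to Rockafellar's [24] monotonicity argument for the multipliers.

**THEOREM 3.1.** *Assume A1 and A2. For any starting data, every cycle of the BMM terminates, $\{\lambda_j\}$ converges to a multiplier, and the distance from the iterates to the solution set tends to zero.*

*Proof.* Fix a solution $x_*$ and a multiplier $\lambda_*$, and let

$$\Theta(x)=\max\{f(x)-f_*,0\}+\big|[g(x)]_+\big|.$$

This convex function vanishes exactly on the bounded solution set. Hence $\Theta(x)\ge a|x-x_*|-b$ for some $a,b>0$, and $\Theta\to0$ forces the distance to the solution set to zero.

Suppose that $L(x,\lambda,c)\le f_*+\tau$ with $\tau\ge0$, and let $u$ be the minimizer in (2.1). Since $f(x)+\lambda_*^tu\ge l(x,\lambda_*)\ge f_*$, we have

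$$(\lambda-\lambda_*)^tu+\frac c2|u|^2\le\tau.$$

It follows that

$$|\lambda+cu-\lambda_*|^2\le|\lambda-\lambda_*|^2+2c\tau\tag{3.1}$$

and that $|u|\le2|\lambda-\lambda_*|/c+\sqrt{2\tau/c}$. Also $f(x)-f_*\le\tau+|\lambda||u|$ and $|[g(x)]_+|\le|u|$. Therefore

$$\Theta(x)\le\tau+(1+|\lambda|)\Big(2|\lambda-\lambda_*|/c+\sqrt{2\tau/c}\Big).\tag{3.2}$$

So the convex function $L(\cdot,\lambda,c)$ has bounded level sets, and every cycle terminates by Lemma 2.2. A cycle with $\mathrm{tol}=0$ takes no step.

Let cycle $j$ use the constant $c(j)$, and put $t_j=|z_{j+1}-x_*|$ and $d_j=|\lambda_j-\lambda_*|$. Convexity, (1.2) and $L(x_*,\lambda_j,c(j))\le f_*$ allow us to take $\tau=t_j/c(j)^2$ at the point $z_{j+1}$. Then (3.2) gives

$$at_j-b\le2t_j/c(j)^2+C(1+d_j^2),$$

so $t_j\le C(1+d_j^2)$ for large $j$. By (3.1),

$$d_{j+1}^2\le d_j^2+C(1+d_j^2)/c(j).$$

Since $\sum_j1/c(j)=\sum_pN_p/c_p<\infty$, the sequence $\{d_j\}$ converges. This holds for every choice of the multiplier $\lambda_*$. Moreover $\{t_j\}$ is bounded, and $\Theta(z_j)\to0$ by (3.2).

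Let $(\bar x,\bar\lambda)$ be a limit point of $(z_{j+1},\lambda_{j+1})$. Then $\bar x$ is a solution, and $\nabla_xl(\bar x,\bar\lambda)=0$ by (1.2). If $g_i(\bar x)<0$, then (1.6) gives $\bar\lambda_i=0$. Hence $\bar\lambda$ is a multiplier. Choosing $\lambda_*=\bar\lambda$ shows that $\lambda_j\to\bar\lambda$.

It remains to treat the iterates inside the cycles. Put $u_j=(\lambda_{j+1}-\lambda_j)/c(j)$. By descent, (2.1) and $c(j+1)\le c(j)^2$, each iterate $x$ of cycle $j+1$ satisfies

$$L(x,\lambda_{j+1},c(j+1))\le f(z_{j+1})+\lambda_{j+1}^tu_j+\tfrac12|\lambda_{j+1}-\lambda_j|^2.$$

The right side tends to $f_*$, so (3.2) completes the proof. $\square$

The exact multiplier method converges on convex programs for every fixed $c$, and the BFGS method converges on convex functions. Their diagonalized combination need not converge, even with perfect line searches. Our example uses rotational symmetry, as does Mascarenhas's [20] nonconvex example for the unconstrained method.

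**PROPOSITION 3.2.** *Let $g(x)=x$ on $R^2$, both constraints being equalities. There is a strongly convex $f\in C^3(R^2)$ such that, for every $c\ge1$, the DMM*

$$\lambda_{k+1}=\lambda_k+cg(x_k),\qquad B_ks_k=-\nabla_xL(x_k,\lambda_{k+1},c),\qquad x_{k+1}=x_k+s_k,\tag{3.3}$$

*with the BFGS update has an orbit of period five which avoids the solution. Every $B_k$ is positive definite. Every unit step minimizes $L(\cdot,\lambda_{k+1},c)$ along its line, and satisfies (1.7) if $\beta_1\le1/6$.*

*Proof.* Identify $R^2$ with the complex plane, with inner product $\langle z,w\rangle=\operatorname{Re}(\bar zw)$. Put

$$\zeta=e^{2\pi i/5},\qquad\kappa=\cot\frac\pi5,\qquad a=\frac{3-i\kappa}{2-4\cos(2\pi/5)}\approx3.9271-1.8017i.$$

The half-angle formulas give $\bar a\zeta+a-\bar a=-(1-i\kappa)/2$ and $\zeta/(\zeta-1)=(1-i\kappa)/2$. Hence

$$\bar a(\zeta-1)+a+\frac\zeta{\zeta-1}=0,\qquad\operatorname{Re}(\bar a\zeta)=-\tfrac12.\tag{3.4}$$

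For an integer $\nu\ge4$ define

$$f(z)=\tfrac18|z|^2+F(z),\qquad F(z)=\sum_{r=0}^4\max\{0,\langle\zeta^r,z\rangle\}^\nu.$$

For $z=e^{i\theta}$ the number $\nabla F(z)/z$ has positive real part, so its argument is continuous in $\theta$. The argument is zero at $\theta=0$. At $\theta=35^\circ$ it tends to $-35^\circ$ as $\nu\to\infty$, because the term $r=0$ dominates. Fix $\nu$ so that it is below $-34^\circ$ there.

For $c\ge1$ the argument of $c(a-1)-\frac14$ lies between $-34^\circ$ and $0$. By continuity and the homogeneity of $F$, there is an $x_0\ne0$ with $\nabla f(x_0)=c(a-1)x_0$. Set

$$x_k=\zeta^kx_0,\qquad\lambda_k=cx_k/(\zeta-1),\qquad s_k=(\zeta-1)x_k.$$

Then $\lambda_{k+1}=\lambda_k+cx_k$. By symmetry $\nabla f(x_k)=c(a-1)x_k$, and so (3.4) gives

$$\nabla_xL(x_k,\lambda_{k+1},c)=-c\bar as_k,\qquad y_k=cas_k.$$

Define the real matrix $B_k$ by $B_ks_{k-1}=cas_{k-1}$ and $B_ks_k=c\bar as_k$. Then (3.3) holds. In the basis $s_{k-1},s_k$, the bilinear form of $B_k$ has the matrix

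$$c|s_0|^2\begin{pmatrix}\operatorname{Re}a&-1/2\\-1/2&\operatorname{Re}a\end{pmatrix}.$$

Thus $B_k$ is symmetric positive definite, and its determinant does not depend on $k$.

Since $y_k^ts_k=s_k^tB_ks_k$, the BFGS update of $B_k$ has this same determinant, by (2.2). Like $B_{k+1}$, it is symmetric and maps $s_k$ to $y_k$. In two dimensions these properties determine the matrix, so the update is $B_{k+1}$.

The slope at the end of the step is $(y_k-B_ks_k)^ts_k=0$, so the step is exact. The decrease in $L$ is $-\langle\lambda_{k+1},s_k\rangle=c|x_0|^2$, while $s_k^tB_ks_k=c|\zeta-1|^2|x_0|^2\operatorname{Re}a<6c|x_0|^2$. This gives (1.7). $\square$

**4. A counting theorem for the BFGS update.** To meet the test (1.2) in a single step, we shall need $\rho\le c^{-3}$. Lemma 2.3 bounds the number of steps violating this inequality only by a multiple of $c^6\psi(B_0)$. To obtain a logarithm in place of this power, we use the way in which successive steps are related. After a unit step, the next step of the same cycle is computed from the residual $y-Bs$. The symmetry of $B$ then forces one of the two steps to remove a fixed amount of the error, measured on a logarithmic scale.

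The measure is a regularized logarithm of a determinant, a device also used in regression theory [18]. We use the notation (2.4) with subscripts.

**THEOREM 4.1.** *Let $c\ge1000$ and $T\le c$. Let $B_0$ be symmetric positive definite with $h(B_0)\le c^2$. Let $B_1,\dots,B_T$ be obtained by BFGS updates from pairs satisfying $s_k\ne0$ and $|y_k-s_k|\le c^{-7}|s_k|$. Call an index $k\le T-2$ linked if*

$$c^{-3}<\rho_k\le\tfrac14,\qquad\rho_{k+1}\le\tfrac14,\qquad B_{k+1}s_{k+1}\text{ is a multiple of }y_k-B_ks_k.$$

*Then at most $65\,n\log c$ indices are linked.*

*Proof.* Scale each pair so that $s_k=v_k$. Define symmetric matrices by

$$E_0=B_0^{-1}-I,\qquad E_{k+1}=P_kE_kP_k,\qquad S_0=c^8E_0^2,\qquad S_{k+1}=P_kS_kP_k.$$

Lemma 2.4 gives $h(B_k)\le2c^2$, and then, by summation,

$$|B_k^{-1}-I-E_k|\le8c^{-4}.\tag{4.1}$$

For symmetric $E$ we have $(PEP)^2\preceq PE^2P$. Hence, by induction,

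$$c^8E_k^2\preceq S_k.\tag{4.2}$$

Put $\Phi_k=\log\det(I+S_k)\ge0$. Since $|E_0|\le c^2$,

$$\Phi_0\le n\log(1+c^{12})\le13\,n\log c.\tag{4.3}$$

In an orthonormal basis beginning with $v_k$, the number $\det(I+S_{k+1})$ is the first diagonal cofactor of $I+S_k$. Cramer's rule therefore gives

$$\Phi_k-\Phi_{k+1}=-\log\big(v_k^t(I+S_k)^{-1}v_k\big)\ge1-v_k^t(I+S_k)^{-1}v_k\ge0.\tag{4.4}$$

Now let $k$ be linked, and put $b=B_kv_k$ and $w=E_kb$. We have $|b|\le5/4$, and $(B_k^{-1}-I)b=v_k-b$ has norm $\rho_k>c^{-3}$. By (4.1),

$$|w|\ge0.99\,c^{-3},\qquad|w-(y_k-B_ks_k)|\le11c^{-4}.$$

Let $e=w/|w|$. The sine of the angle between the lines through $e$ and $y_k-B_ks_k$ is at most $0.012$. The latter line contains $B_{k+1}v_{k+1}$, so the sine of its angle with $v_{k+1}$ is at most $\rho_{k+1}\le1/4$. Consequently

$$(v_{k+1}^te)^2\ge0.9.\tag{4.5}$$

By (4.2) and the symmetry of $E_k$,

$$S_k\succeq c^8E_k\frac{bb^t}{|b|^2}E_k=c^8\frac{ww^t}{|b|^2}\succeq9ee^t,\qquad S_{k+1}\succeq9(P_ke)(P_ke)^t.$$

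For $|u|\le1$ we have $(I+9uu^t)^{-1}\preceq I-0.9uu^t$. Applying (4.4) at $k$ and at $k+1$, we obtain

$$\Phi_k-\Phi_{k+2}\ge0.9\big[(v_k^te)^2+(v_{k+1}^tP_ke)^2\big].$$

The decomposition $e=(v_k^te)v_k+P_ke$ gives $|v_{k+1}^te|\le|v_k^te|+|v_{k+1}^tP_ke|$. By (4.5) the bracket is at least $0.45$. Thus

$$\Phi_k-\Phi_{k+2}\ge2/5\quad\text{for every linked }k.$$

Each decrement in (4.4) occurs in at most two of these inequalities. The number of linked indices is therefore at most $5\Phi_0$, and (4.3) completes the proof. $\square$

**5. Superlinear convergence.** Until further notice we assume A1 and A3-A5. The problem need not be convex.

Passing to the limit in (1.2) and (1.6) shows that $x_*$ is feasible and $\nabla_xl(x_*,\lambda_*)=0$. If $g_i(x_*)<0$, then (1.6) gives $(\lambda_j)_i=0$ for all large $j$. From then on this constraint contributes nothing to $L$ in a fixed neighborhood of $x_*$. We delete such constraints from the notation, so that $g(x_*)=0$. By A4, the remaining inequality multipliers are eventually bounded away from zero.

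Put $\nabla g_*=\nabla g(x_*)$ and $A^c=A_*+c\nabla g_*\nabla g_*^t$. By A5 and Lemma 1.25 of [2], there are $\bar c>0$ and $\mu>0$ such that $A^c\succeq2\mu I$ for $c\ge\bar c$. We measure the error at the start of cycle $j$ by

$$\sigma_j=|z_j-x_*|+|\nabla_xl(x_*,\lambda_j)|.$$

The first estimate below is the usual $O(1/c)$ estimate [2, 10], adapted to the test (1.2).

LEMMA 5.1. *Assume A1 and A3-A5. If $j$ is sufficiently large, cycle $j$ uses the constant $c$, and $x$ is any iterate of that cycle, then*

$$\sigma_{j+1}\le C\sigma_j/c,\qquad|\lambda_j-\lambda_*|\le C\sigma_j,\qquad|x-x_*|\le C\sqrt c\,\sigma_j.\tag{5.1}$$

*Proof.* Put $e=z_{j+1}-x_*$, $r=\nabla_xl(z_{j+1},\lambda_{j+1})$ and

$$w_j=\nabla_xl(x_*,\lambda_j)=\nabla g_*(\lambda_j-\lambda_*).$$

The inequality components of $\lambda_{j+1}$ are positive, so $\lambda_{j+1}=\lambda_j+cg(z_{j+1})$. Taylor's theorem gives

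$$A_*e+w_{j+1}=r+o(|e|),\qquad\nabla g_*\nabla g_*^te=(w_{j+1}-w_j)/c+o(|e|).$$

The linear map $(e,w)\mapsto(A_*e+w,\nabla g_*\nabla g_*^te)$ is injective on $R^n\times\operatorname{range}\nabla g_*$. Indeed, a vector in its kernel has $\nabla g_*^te=0$ and $e^tA_*e=0$, so it vanishes by A5. Absorbing the small terms, we obtain

$$\sigma_{j+1}\le C(|r|+\sigma_j/c).$$

Since $|[\lambda_j+cg(z_j)]_+-\lambda_j|\le c|g(z_j)|$, we have $|\nabla_xL(z_j,\lambda_j,c)|\le Cc\sigma_j$. Thus (1.2) gives $|r|\le C\sigma_j/c$, which proves the first estimate.

Next, $|\lambda_{j+1}-\lambda_j|\le Cc\sigma_{j+1}\le C\sigma_j$. Eventually $\sigma_{j+1}\le\sigma_j/2$, so summation proves the second estimate.

Finally, the Hessian of $L(\cdot,\lambda_j,\bar c)$ is at least $\mu I$ on a fixed ball about $x_*$, and this ball contains $x$ by A3. Lemma 2.1 and descent give

$$\begin{aligned}
f(x_*)-\sigma_j|x-x_*|+\tfrac\mu2|x-x_*|^2&\le L(x,\lambda_j,\bar c)\le L(z_j,\lambda_j,c)\\
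&\le l(z_j,\lambda_j)+\tfrac c2|g(z_j)|^2\le f(x_*)+Cc\sigma_j^2.
\end{aligned}$$

This proves the third estimate. $\square$

**THEOREM 5.2.** *Assume A1 and A3-A5. For all sufficiently large $p$, at most $150\,n\log c_p$ steps of stage $p$ fail to be the last step of their cycle. In particular, the stage takes at most $N_p+150\,n\log c_p$ steps.*

*Proof.* Write $c=c_p$ and $\eta=c^{-7}$. All assertions below are for sufficiently large $p$.

*(i) The subproblems are nearly quadratic.* By (5.1) and (1.8), throughout the stage

$$\sigma_j\le(C/c_{p-1})^{N_{p-1}}\le c^{-15}.\tag{5.2}$$

Hence all iterates of the stage lie within $c^{-14}$ of $x_*$. Let $\Omega$ be the ball of radius $c^{-9}$ about $x_*$. On $\Omega$ the inequality components of $\lambda_j+cg(x)$ are positive, and

$$\nabla_x^2L(x,\lambda_j,c)=\nabla_x^2l(x,\lambda_j+cg(x))+c\nabla g(x)\nabla g(x)^t=A^c+O(c^{-8}).$$

Also $|\nabla_xL(x_*,\lambda_j,c)|\le\sigma_j$. So $L(\cdot,\lambda_j,c)$ attains its minimum over $\Omega$ at an interior point, and its gradient at each iterate of cycle $j$ is $O(c^{-13})$.

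Change variables by $x\mapsto(A^c)^{1/2}x$, so that $B$ becomes $(A^c)^{-1/2}B(A^c)^{-1/2}$. The formulas (1.3)-(1.5) and (1.7) are invariant, and we keep the same notation in the new variables. The Hessian of every subproblem of the stage is now within $\eta$ of $I$ on $\Omega$. Hence every step satisfies (2.3).

At an iterate, let $r$ be the gradient of the current subproblem and let $G$ be the excess of its value over its minimum on $\Omega$. Then

$$0.9|r|^2\le2G\le1.1|r|^2.\tag{5.3}$$

The change of variables alters the ratio of two gradient norms by a factor of at most $C\sqrt c$. Consequently a cycle has ended once $G$ is at most $c^{-11/2}$ times its value at the start of that cycle.

*(ii) Good steps.* Call a step *good* if $\rho\le1/4$, and *bad* otherwise. The numbers $\rho$ and $q$ depend only on $B$ and the direction $d=-B^{-1}r$, and $r^td=-q|d|^2$. If $x+\alpha d\in\Omega$, then Taylor's theorem shows that

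$$\begin{aligned}&\text{the first condition in (1.7) holds for }\alpha\le1.4q,\\&\text{the second condition in (1.7) holds for }\alpha\ge0.6q.\end{aligned}\tag{5.4}$$

For a good step, $|d|\le\frac43|r|$ and $\frac34\le q\le\frac54$. Thus $x+d\in\Omega$ and $\alpha=1$ is accepted. The new gradient is $y-Bs$, whose norm is at most $\frac43(\rho+\eta)|r|$. By (5.3),

$$G_+\le3(\rho+\eta)^2G.\tag{5.5}$$

Since $G$ never increases within a cycle, (5.5) has two consequences. First, a step with $\rho\le c^{-3}$ ends its cycle. Second, every good step divides $G$ by at least four, so a cycle contains at most $4\log c+1$ good steps. By (1.8), the stage contains at most $c/2$ good steps.

*(iii) Bad steps.* Let $\psi_p$ be the value of $\psi(B)$ at the start of the stage, in the variables of that stage. Let $b_p$ be the number of bad steps. By Lemma 2.3, a bad step lowers $\psi$ by at least $1/40-5\eta\ge1/41$, and a good step raises it by at most $5\eta$. At the end of the stage we therefore have

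$$0\le\psi(B)\le\psi_p+1-b_p/41.\tag{5.6}$$

Consider the passage to the variables of the next stage. Since $A^c=A^{\bar c}+(c-\bar c)\nabla g_*\nabla g_*^t$,

$$A^c\preceq A^{c^2}\preceq2cA^c.\tag{5.7}$$

So this passage does not increase $\operatorname{tr}B$, and it increases $-\log\det B$ by at most $n\log(2c)$. Thus $\psi_{p+1}\le\psi_p+1+n\log(2c_p)$. Because $\log c_p=2^{p-1}\log c_1$, summation gives

$$\psi_p\le n\log c_p+O(p),\qquad b_p\le42\,n\log c_p.\tag{5.8}$$

In particular, the stage has at most $c$ steps.

*(iv) The count.* Let $h_p$ be the value of $h(B)$ at the start of the stage, again in the variables of that stage. Since there are at most $c$ steps, Lemma 2.4 shows that $h$ at most doubles during the stage. By (5.7), $h_{p+1}\le4c_ph_p$. Therefore

$$h_p\le C4^pc_p\le c_p^2,$$

and Theorem 4.1 applies to the steps of the stage.

Suppose that step $k$ is not the last of its cycle, and that steps $k$ and $k+1$ are both good. By (ii), $\rho_k>c^{-3}$ and $B_{k+1}s_{k+1}=-\alpha_{k+1}(y_k-B_ks_k)$. Hence $k$ is linked. The number of steps which are not last in their cycle is therefore at most

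$$2b_p+65\,n\log c\le150\,n\log c.\qquad\square$$

With the long stages $N_p=\lfloor\sqrt{c_p}\rfloor$, Theorem 5.2 shows that only $O(n\log j)$ of the first $j$ cycles take more than one step. The BMM then differs from a diagonalized method in a vanishing fraction of its cycles. Shorter stages give the following rate.

**COROLLARY 5.3.** *Assume A1 and A3-A5, and let $N_p=\lceil150\,n\log c_p\rceil$ for all large $p$. If $k$ is sufficiently large and $x_k$ is produced in cycle $j$, then*

$$|x_k-x_*|+|\lambda_j-\lambda_*|\le\exp\big(-10^{-4}k^2/n\big).\tag{5.9}$$

*Proof.* Let $x_k$ be produced in stage $p+1$. We have $\sum_{i\le p+1}\log c_i<4\log c_p$, so Theorem 5.2 gives

$$k\le(1200+o(1))\,n\log c_p.$$

By (5.1) and (5.2), the left side of (5.9) is at most

$$Cc_p(C/c_p)^{N_p}=\exp\big(-(150-o(1))\,n\log^2c_p\big).$$

The result follows because $150/1200^2=1/9600>10^{-4}$. $\square$

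For a convex program, A3 need not be assumed. Suppose that A2 holds and that some solution satisfies A4 and A5 with the limit multiplier of Theorem 3.1. This solution is a strict local minimizer, hence the only solution, and Theorem 3.1 gives A3. In particular, under A1 the bound (5.9) holds from all starting data when $f$ is strongly convex and the constraints are consistent linear equations of any rank.

The line searches do not change the order of the count. Consider the standard search [19] which starts at $\alpha=1$, doubles $\alpha$ while only the second condition in (1.7) fails, and bisects once the first has failed.

**COROLLARY 5.4.** *Assume A1 and A3-A5. With this line search, every sufficiently late stage evaluates $f$, $g$ and their gradients at no more than $N_p+260\,n\log c_p$ new points.*

*Proof.* We use the variables and notation of the proof of Theorem 5.2. We have $|d|\le2c^2|r|$ and $q|d|\le|r|$. So $x+\alpha d\in\Omega$ for $0\le\alpha\le\max\{1,1.4q\}$.

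The interval $[0.6q,1.4q]$ contains a power of two. By (5.4), the search only doubles or only halves, and it rejects at most $|\log_2q|+1$ points. By Lemma 2.3 this is at most $1.45\,\omega+2.45$.

Points are rejected only in bad steps, and the sum of the numbers $\omega$ over the stage is at most $\psi_p+1$. By (5.8), at most $110\,n\log c$ points are rejected in all. Theorem 5.2 counts the accepted points. $\square$

We now drop A3-A5 and suppose that the program is convex with a strongly convex objective. Second order sufficiency is then automatic. Strict complementarity can be arranged, because a constraint with zero multiplier may be removed without changing the solution. To detect a wrong removal we compare constraint values with a fractional power of the residual, an idea of Facchinei, Fischer and Kanzow [8].

For $W\subseteq\mathcal I$, let $(P_W)$ be problem (1.1) with the inequalities outside $W$ omitted, and let $g_W$ be its vector of constraints. For $\lambda\in K$ vanishing on $\mathcal I\setminus W$, put

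$$R_W(x,\lambda)=|\nabla_xl(x,\lambda)|+\big|[g_W(x)]_+\big|+\sum_i|\lambda_ig_i(x)|.$$

The *BMM with discarding* starts with $W=\mathcal I$ and $\epsilon=1$, and applies each cycle to the current problem $(P_W)$. After a cycle which ends with $R_W(x,\lambda)\le\epsilon$, it acts as follows.

(a) If $g_i(x)>R_W(x,\lambda)^{1/4}$ for some $i\in\mathcal I\setminus W$, it resets $W$ to $\mathcal I$ and halves $\epsilon$.

(b) Otherwise, if $\lambda_i\le\epsilon$ for some $i\in W$, it removes one such $i$ from $W$ and sets $\lambda_i=0$.

**THEOREM 5.5.** *Assume A1. Let $f$ be strongly convex, the inequality constraints convex and the equality constraints affine. Suppose that some feasible point satisfies all nonaffine inequalities strictly. Take $N_p=\lceil150\,n\log c_p\rceil$. Then, from any starting data, the BMM with discarding changes $W$ only finitely often. It either reaches the solution $x_*$ in finitely many steps or satisfies*

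$$|x_k-x_*|\le\exp\big(-10^{-4}k^2/n\big)\quad\text{for all sufficiently large }k.$$

*Proof.* Each $(P_W)$ has a unique solution $x_W$. It inherits the Slater condition, so it has a multiplier $\lambda_W$ [23, Theorem 28.2]. Let $\gamma$ be the modulus of strong convexity of $f$, and write $R=R_W(x,\lambda)$. Strong convexity of $l(\cdot,\lambda)$ and of $l(\cdot,\lambda_W)$ gives

$$f(x_W)\ge l(x_W,\lambda)\ge f(x)-R-\frac{R^2}{2\gamma},$$

$$f(x)+|\lambda_W|R\ge l(x,\lambda_W)\ge f(x_W)+\frac\gamma2|x-x_W|^2.$$

There are finitely many sets $W$. Hence, with one constant $C$ for all of them,

$$|x-x_W|\le C\sqrt{R_W(x,\lambda)}\qquad\text{whenever }R_W(x,\lambda)\le1.\tag{5.10}$$

Suppose that rule (b) replaces $W$ by $W'$. The new residual is at most $\epsilon+\epsilon|\nabla g_i(x)|\le C\epsilon$. For small $\epsilon$, (5.10) then gives $|x_W-x_{W'}|\le C\sqrt\epsilon$. Since the points $x_W$ form a finite set, $x_{W'}=x_W$ once $\epsilon$ is small enough.

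After a reset which makes $\epsilon$ this small, we therefore have $x_W=x_*$ permanently. For an omitted constraint and $R\le\epsilon$, (5.10) gives

$$g_i(x)\le C\sqrt R\le R^{1/4},$$

again provided that $\epsilon$ is small enough. So rule (a) is applied only finitely often. Rule (b) can be applied at most $m$ times in succession, and hence $W$ and $\epsilon$ are eventually constant.

From then on the method is the BMM for one problem $(P_W)$. By Theorem 3.1, the iterates converge to $x_W$, the $\lambda_j$ converge to a multiplier $\bar\lambda$ of $(P_W)$, and $R_W\to0$. Since rule (a) is no longer applied, $x_W$ satisfies the omitted constraints, and so $x_W=x_*$. Since rule (b) is no longer applied, $\bar\lambda_i\ge\epsilon$ for all $i\in W$.

Thus A3 and A4 hold for $(P_W)$, and A5 follows from strong convexity. The proof of Corollary 5.3 is unaffected by finitely many initial steps, and it gives the stated bound. $\square$
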